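# Approximate Target Identification in Offline Imitation Learning: NP-Hardness and an Ambiguity Floor under Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two behavior sources define a KL-regularized imitation target, which can depend on dynamics that their visitation frequencies do not reveal. Recent work gives a linear test for uniqueness of this target, under positivity and underspanning, and a conservative confidence ball around all compatible targets. We ask how far that ball can be tightened.

Under the same hypotheses, we prove that it is NP-hard to tell whether the compatible targets have $L_1$ diameter at most $\varepsilon$ or at least $2-\varepsilon$. The result needs only two actions and, for fixed $\varepsilon$, bounded likelihood ratios. It covers the joint and conditional scores at every reference mixture and strength, apart from one setting for each score. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there are instances on which polynomially many samples support a confidence radius of $\varepsilon$, but no valid polynomial-time procedure guarantees radius $1-\varepsilon$.

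Under quantitative mixing, overlap and nondegeneracy conditions, we also prove a dimension-free lower bound. The diameter then lies between constant multiples of $\Delta$ and $\sqrt\Delta$, where $\Delta$ is the $L_1$ distance from the unconstrained reweighting to the span of the sources.

## 1 Introduction

An auditor may know how often two policies visit each state–action pair without knowing which state follows which action. Many transition kernels explain such data, and an imitation objective may select different behavior under each. Anonymous (2027), cited below as [TI], determines when all of them select the same behavior. That paper also introduces SCOR, which computes from counts a ball containing every compatible target.

Exact agreement is fragile, so the auditor usually needs to know how large the disagreement is. Here the available bounds are far apart. In the two-state example of [TI], the certified distance is $0.246$ and the largest observed distance is $0.042$. In one sixteen-state setting, the population certificate is $0.697$, while five tested kernels give a half-diameter of $5.8\times10^{-6}$ [TI, Table 4]. Could a better audit close such gaps?

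We find two limits. The first is computational. The likelihood ratio between two sources can encode a graph, and a kernel that changes the target can encode a large independent set. The second is structural. When some compatible kernel mixes well, there is room to perturb it, and a suitable perturbation moves the target by an amount that does not shrink with dimension.

Our contributions are:

- **Hardness of approximate identification.** Apart from one setting per score, nearly zero and nearly maximal ambiguity are NP-hard to distinguish. This includes the conditional score in a setting where the joint target is always identified.
- **A limit on efficient confidence balls.** For the same objectives, radius $\varepsilon$ can be attainable from polynomially many samples while radius $1-\varepsilon$ is unattainable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- **A dimension-free ambiguity floor.** Under mixing, overlap and nondegeneracy conditions, one linear program bounds the ambiguity from both sides.

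## 2 Related Work

The closest work is [TI]. Its criterion gives no magnitude for the ambiguity, and its lower bound on conditional confidence sets concerns one two-state example. Our ambiguity floor makes its rank-one kernel perturbations quantitative. In a similar spirit, Schlaginhaufen & Kamgarpour (2024) replace a rank condition for reward transfer by principal angles.

Policy evaluation over non-rectangular polytopes of kernels is strongly NP-hard (Wiesemann et al., 2013). More recent hardness results concern approximate robust control over finite kernel sets (Kitamura et al., 2026) and finding a model that violates a regret limit (Song & Marrero, 2026). Those reductions choose the uncertainty set and rewards freely. Here two occupancy vectors determine both, and no other restriction on transitions is allowed. Bergerault et al. (2026) prove PPAD-hardness for a different imitation quantity, the smallest Nash gap at a given occupancy error.

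Our reduction passes through budgeted allocation, which is known to be hard to approximate (Chakrabarty & Goel, 2010), even with two bidders per item (Kalaitzis et al., 2014). Its heavy and light items follow graph balancing (Ebenlendr et al., 2014). We also use the classical fact that a channel losing no information about two distributions preserves their likelihood ratio (see Blackwell, 1953). The new step realizes the allocation problem as the entire compatible class of two sources, with their own score as objective.

## 3 Preliminaries

**MDP representation.** There are $S$ states and $E$ state–action pairs $e=(s,a)$. The initial law $\mu_0$ and discount $\gamma\in(0,1)$ are known. Let $B$ take state marginals. For a row-stochastic $P\in\mathbb R^{E\times S}$, put
$$A_P=B-\gamma P^\top,\qquad b=(1-\gamma)\mu_0,\qquad \mathcal C_P=\{q\ge0:A_Pq=b\}.$$
The elements of $\mathcal C_P$ are the normalized discounted occupancies of stationary policies. Vector inequalities, ratios and logarithms are coordinatewise.

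**Sources and scores.** The sources $\rho^\pm=d^\pm\pi^\pm$ are strictly positive occupancies. The joint score, conditional score and reference are
$$g_{\rm SA}=\log(\rho^+/\rho^-),\qquad c=\log(\pi^+/\pi^-),\qquad \rho^b=\lambda\rho^++(1-\lambda)\rho^-.$$
A score $f$ and strength $\eta>0$ define the *tilt*, the probability vector $w\propto\rho^b\exp(\eta f)$.

## 4 From Exact to Approximate Identification

Let the columns of $X$ be the sources. A kernel is *compatible* if $\mathcal C_P$ contains every source, and $\mathcal K_X$ is the set of such kernels, assumed nonempty. The *target* and the *ambiguity* are
$$p_P=\arg\min_{q\in\mathcal C_P}\mathrm{KL}(q\|w),\qquad \mathsf D=\sup_{P,P'\in\mathcal K_X}\|p_P-p_{P'}\|_1\in[0,2].$$
The *core* $\mathcal C_X$ consists of the probability vectors in $\operatorname{range}X$. It is feasible under every compatible kernel.

Suppose that $S\ge2$, that some compatible kernel is strictly positive, and that $\operatorname{rank}X-1<E-S$. We call these the *identification hypotheses*. Under them, $\mathsf D=0$ if and only if $w\in\mathcal C_X$ [TI, Theorem 5.1].

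We use standard properties of KL projection (Csiszár, 1975; [TI, Appendix B.1]). For compatible $P$, the target is strictly positive, and for some $V\in\mathbb R^S$,
$$\log(p_P/w)=A_P^\top V,\qquad \mathrm{KL}(q\|w)=\mathrm{KL}(q\|p_P)+\mathrm{KL}(p_P\|w)\quad(q\in\mathcal C_P).\tag{1}$$

## 5 Theoretical Analysis

### 5.1 Can the Ambiguity Be Approximated Efficiently?

Put $\bar\eta=\eta$ for the joint score and $\bar\eta=(1-\gamma)\eta$ for the conditional score.

**Theorem 1 (Hardness of approximate identification).** *Fix a rational $\gamma\in(0,1)$, $\eta>0$, $\lambda\in[0,1]$ and $f\in\{g_{\rm SA},c\}$ with $(\lambda,\bar\eta)\ne(0,1)$. There is a constant $C$ with the following property. For every fixed $\varepsilon\in(0,1/2]$, and also for $\varepsilon=2^{-S}$, it is NP-hard to distinguish*
$$\mathsf D\le\varepsilon\qquad\text{from}\qquad\mathsf D\ge2-\varepsilon,$$
*given rational $\mu_0,\rho^+,\rho^-$. This holds on two-action instances that satisfy the identification hypotheses and*
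$$\rho^\pm\ge(\varepsilon/S)^C,\qquad \varepsilon^C\le\rho^+/\rho^-\le\varepsilon^{-C}.$$

The constant answer $1$ estimates $\mathsf D$ with additive error $1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant error, or approximates $\mathsf D$ within a factor $2^S$.

The theorem covers both scores at every strength under the midpoint reference used by SCOR. It also covers the conditional score at $\lambda=0$, $\eta=1$. At that setting the joint target is always $\rho^+$ [TI, Corollary 5.3], so conditioning alone turns a trivial audit into an NP-hard one. The same fact shows that the exception for the joint score is necessary. We do not settle the conditional score at $\lambda=0$, $\eta=1/(1-\gamma)$.

The polynomial dependence of the likelihood ratio on $1/\varepsilon$ is necessary; see Appendix B.3.

### 5.2 What Can an Efficient Audit Report from Counts?

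A count-only procedure receives $\mu_0$ and independent draws from each source, and returns an $L_1$ ball. Call it *honest* if, for every positive source pair and compatible kernel, the ball contains the target with probability at least $0.9$.

**Corollary 2 (Statistical–computational gap).** *Fix an objective as in Theorem 1 and $\varepsilon\in(0,1/2]$. There is a family $\mathcal F$ of instances satisfying the restrictions of that theorem such that:*

1. *An honest procedure using $\operatorname{poly}(S)$ samples returns radius at most $\varepsilon$, with probability at least $0.9$, on every instance of $\mathcal F$.*
2. *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no honest procedure using $\operatorname{poly}(S)$ samples and time returns radius at most $1-\varepsilon$, with probability at least $1/2$, on every instance of $\mathcal F$.*

On these instances the counts nearly determine the target. The obstacle is ruling out a compatible kernel that would change it, and sharper concentration bounds cannot remove that obstacle.

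### 5.3 When Is Distance from the Sources Real Ambiguity?

Now allow $k$ positive sources and any positive tilt. For a probability vector $q$, define its *spare mass* $\theta(q)$ as the least mass left after deleting one action at every state and at most $k$ further pairs. This measures quantitatively how much freedom the sources leave. For example, $\theta(q)\ge1/6$ if all action probabilities of $q$ are at most $2/3$ and $k\|q\|_\infty\le1/6$.

**Theorem 3 (Dimension-free ambiguity floor).** *Let $\rho\in\mathcal C_X$ have state marginal $d$ and satisfy $\Lambda^{-1}\le w/\rho\le\Lambda$. Suppose that some $P_0\in\mathcal K_X$ satisfies $P_0(s\mid e)\ge\kappa d(s)$ for all $e,s$, where $\kappa\ge0$. Put $\Delta=\min_{v\in\operatorname{range}X}\|w-v\|_1$. Then*
$$\frac{\gamma(1-\gamma)\,\kappa\,\theta(p_{P_0})\,(1-\|d\|_\infty)}{34\Lambda}\,\Delta\ \le\ \mathsf D\ \le\ \frac{7\Lambda}{1-\gamma}\sqrt\Delta .$$
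*If $\theta(\rho)>0$, then also $\theta(p_{P_0})\ge\theta(\rho)\Lambda^{-1/\theta(\rho)}/3$.*

Fix $\gamma$ and $\Lambda$, and keep $\kappa$, $\theta(\rho)$ and $1-\|d\|_\infty$ bounded away from zero. Along any sequence of such instances, whatever their sizes, $\mathsf D\to0$ if and only if $\Delta\to0$. A small spread over sampled kernels therefore cannot signal vanishing ambiguity in this regime while $\Delta$ stays bounded below.

The lower bound is optimal in its linear dependence on $\Delta$ and on $\kappa$; see Appendix B.3. We do not claim that the square root in the upper bound is sharp.

## 6 Conclusion

Under the identification hypotheses, exact identification is a linear test. Approximate identification is nevertheless NP-hard outside one setting per score, so efficient honest confidence balls must sometimes be very conservative unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under mixing, overlap and nondegeneracy, distance to the source span gives a stable version of the test. Our hard instances mix weakly. The complexity of approximating $\mathsf D$ to a prescribed additive error at constant $\kappa$ remains open.

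# Appendix

**Appendix roadmap.** Appendix A proves Theorem 1 and Corollary 2. Appendix B proves Theorem 3 and the sharpness claims. Auxiliary notation is local to each appendix.

## A Proofs of the Computational Lower Bounds

**Proof strategy.** The first decision chooses between a safe branch of known value and a test branch whose value depends on the kernel. Likelihood ratios force every compatible kernel to respect the graph encoded in the test branch. A constant gap in value then makes the first decision nearly deterministic. A final perturbation supplies strictly positive kernels.

Constants in $O(\cdot)$ and $\operatorname{poly}(\cdot)$ depend only on the fixed objective.

### A.1 An allocation problem

Write $\alpha(H)$ for the independence number of a graph $H$. We use the following gap theorem (Chlebík & Chlebíková, 2006). There is a rational $\delta\in(0,1)$ such that, given a 3-regular graph $H$ on $n$ vertices and an integer $0\le\ell\le n$, it is NP-hard to distinguish
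$$\text{YES: }\alpha(H)\ge\ell\qquad\text{from}\qquad\text{NO: }\alpha(H)\le\ell-\delta n.$$
By taking disjoint copies, assume $n\ge24/\delta$.

Each *item* $j$ will have a weight $m_j$, one left bin and one right bin. Each *bin* $\beta$ will have a rate $\tau_\beta$.

- Every vertex has a left bin of rate $1/2$ and a right bin of rate $1/3$. A *heavy* item of weight $3$ joins them.
- Every edge has a right bin of rate $1/2$. For each endpoint, a *light* item of weight $1$ joins this bin to the endpoint's left bin.
- One *safe* item of weight $1$ joins two further bins. Both have rate
$$\tau=\tfrac34+\tfrac{\ell}{6n}-\tfrac{\delta}{12}\in[\tfrac23,\tfrac{11}{12}].$$

The heavy and light items are the *test items*, and their total weight is $6n$. A *schedule* assigns $x_{j\beta}\in[0,1]$ to every incident item and bin, subject to
$$\sum_{j\sim\beta}m_jx_{j\beta}=\tau_\beta\sum_{j\sim\beta}m_j\qquad\text{for every }\beta.\tag{2}$$
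Its value is $\operatorname{val}(x)=\frac1{6n}\sum_{j\text{ test}}m_j\max_\beta x_{j\beta}$. The *flat* schedule $x_{j\beta}=\tau_\beta$ has value $1/2$.

**Lemma A.1.** $\max_x\operatorname{val}(x)=3/4+\alpha(H)/(6n)$.

*Proof.* Call the right side of (2) the budget of $\beta$. Among bins of test items, left bins have budget $3$ and right bins have budget $1$. Assign each test item to one of its bins, and call the weight assigned to a bin its load. For this assignment, the best schedule collects $\min\{\text{budget},\text{load}\}$ at each bin. Thus $6n\max_x\operatorname{val}(x)$ is the largest total collected by an assignment.

Let $I$ be the set of vertices whose heavy items go right, and let $i(I)$ count the edges inside $I$. Suppose $t$ light items at vertices of $I$ go right. Left bins collect at most $3n-t$. The right bins of vertices collect $|I|$, and edge bins collect at most $3n/2-i(I)+t$. The total is at most
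$$9n/2+|I|-i(I)\le9n/2+\alpha(H),$$
because deleting one endpoint of each edge inside $I$ leaves an independent set.

Conversely, take a maximum independent set. At its vertices, send heavy items right and light items left. Do the opposite elsewhere. This fills every left bin and every edge bin, and attains the bound. □

### A.2 Encoding schedules by two sources

Let $K\ge2^{14}$ be an integer, and put
$$\chi=\min\{\mathbf 1_{\lambda=0}-\bar\eta,\ \mathbf 1_{\lambda=1}+\bar\eta\}.$$
The assumption $(\lambda,\bar\eta)\ne(0,1)$ says exactly that $\chi\ne0$.

**States.** The actions are $L$ and $R$. There is one initial state, the *root*, and one state per item. Each bin has two *fork* states: a mild fork with parameter $\phi=2^7$ and a sharp fork with parameter $\phi=K$. Call the sharp fork *good* if $\chi<0$, and call the mild fork good otherwise. Each fork action has its own *sink* state. In total $S=25n+14$.

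There are at most $4n$ bins. Give them distinct labels from $\{1+i/(4n^2):1\le i\le4n\}\subset(1,1+1/n]$. Write $z_j,z_j'$ for the labels of the left and right bins of item $j$.

**Kernels.** A schedule $x$ defines a kernel $P^x$ as follows.

- At the root, $L$ leads to test item $j$ with probability proportional to $m_j(z_j+z_j'+1)$. Action $R$ leads to the safe item.
- At item $j$, the action selects its left or right bin $\beta$. The next state is the good fork of $\beta$ with probability $x_{j\beta}$, and its other fork otherwise.
- Each fork action leads to its sink. Sinks are absorbing.

**Sources.** Let $X$ consist of the occupancies $\rho^\pm$ of the following policies under the flat kernel.

| State | Probability of $L$ under $\pi^+$ | Probability of $L$ under $\pi^-$ |
|---|---|---|
| root | $4/5$ | $1/5$ |
| item $j$ | $(z_j+1)/(z_j+z_j'+1)$ | $z_j/(z_j+z_j'+1)$ |
| fork | $\phi/(1+\phi)$ | $1/(1+\phi)$ |
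| sink | $1/2$ | $1/2$ |

All source masses are at least $1/\operatorname{poly}(nK)$. The factor $z_j+z_j'+1$ cancels in the occupancy of an item action. Hence:

$(*)$ For each source and bin, the occupancies of the item actions entering that bin are proportional to the weights $m_j$.

**Lemma A.2.** *The compatible class $\mathcal K_X$ is exactly $\{P^x:x\text{ a schedule}\}$.*

*Proof.* Define *colors* $r_e=\rho^+(e)/\rho^-(e)$ and $r_s=d^+(s)/d^-(s)$. The state colors are as follows.

- The root has color $1$, test items have color $4$, and the safe item has color $1/4$.
- Both forks of a bin with label $z$ have the color of its items, multiplied by $(z+1)/z$ for a left bin or by $z/(z+1)$ for a right bin.
- The two sinks of a fork have its color multiplied by $\phi$ and by $1/\phi$.

Since $1<z\le5/4$, the bin colors lie in $(1/8,8)$ and differ from one another and from $1,4,1/4$. The choices of $\phi$ make the sink colors distinct from one another and from all these colors. Colors are fractions with numerators and denominators at most $\operatorname{poly}(nK)$, so distinct colors differ by at least $1/\operatorname{poly}(nK)$. Every transition $e\to s$ of the flat kernel has $r_e=r_s$.

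For any kernel, expanding the square gives
$$\begin{aligned}\Phi(P)&:=\sum_{e,s}\rho^-(e)P(s\mid e)(r_e-r_s)^2\\&=\sum_e\rho^+(e)r_e-2\sum_sr_s(P^\top\rho^+)(s)+\sum_sr_s^2(P^\top\rho^-)(s).\end{aligned}\tag{3}$$
Compatibility means $P^\top\rho^\pm=\nu^\pm:=(d^\pm-b)/\gamma$. Thus $\Phi$ is constant on $\mathcal K_X$, and the flat kernel shows that this constant is zero. Every compatible kernel therefore preserves colors. Conversely, a color-preserving kernel with $P^\top\rho^-=\nu^-$ is compatible, since $\nu^+(s)=r_s\nu^-(s)$.

Color preservation fixes every fork and sink row. Each root action is the only pair of its color, so its row is fixed by $\nu^-$. An item action must lead to the two forks of its bin. By $(*)$, the remaining inflow constraints are exactly (2). □

### A.3 Amplifying the value gap

**Lemma A.3.** *For a suitable integer $K\le\varepsilon^{-O(1)}$, the following holds. In a NO instance, the targets of $X$ have diameter at most $\varepsilon/2$. In a YES instance, two of them are at distance at least $2-\varepsilon/2$.*

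*Proof.* Fix $P^x$ and let $\sigma=(\rho^++\rho^-)/2$. The target minimizes
$$J(q)=\mathrm{KL}(q\|\rho^b)-\eta f^\top q=\mathrm{KL}(q\|\sigma)+\psi^\top q,\qquad\psi=\log(\sigma/\rho^b)-\eta f.$$

**The nonlinear term is bounded.** At a state other than a sink, the policy of $\sigma$ gives weight at least $1/9$ to each source policy. Each action has probability at least $1/2$ under one of them, and so at least $1/18$ under $\sigma$. A trajectory makes three decisions before reaching a sink, and $\sigma$ is feasible under $P^x$. Every feasible $q$ therefore satisfies $q\le2\cdot18^3\sigma$. Hence $0\le\mathrm{KL}(q\|\sigma)\le O(1)$.

**The linear term detects sharp forks.** We have
$$\frac{\sigma(e)}{\rho^b(e)}=\frac{1+r_e}{2(\lambda r_e+1-\lambda)}.$$
Outside sharp forks and their sinks, $\psi=O(1)$. On action $L$ of a sharp fork and on its sink,
$$\log(\sigma/\rho^b)=\mathbf 1_{\lambda=0}\log K+O(1),\qquad g_{\rm SA}=\log K+O(1).$$
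The conditional score is $\log K$ at the fork and zero at the sink. For action $R$, replace $\mathbf 1_{\lambda=0}$ by $\mathbf 1_{\lambda=1}$ and reverse the signs of the scores.

A trajectory has discounted weight $(1-\gamma)\gamma^2$ at its fork and $\gamma^3$ at its sink. The cheaper action at a sharp fork thus contributes $\gamma^2\chi\log K+O(1)$ to $\psi^\top q$ per unit probability of reaching that fork. Both terms of $J$ now give, with the root action fixed,
$$\min J=\gamma^2\big(\max\{\chi,0\}-|\chi|\,v\big)\log K+O(1),\tag{4}$$
where $v$ is the largest probability of reaching a good fork.

After $R$ we have $v=\tau$. After $L$ we have $v=v_x$, where $|v_x-\operatorname{val}(x)|\le1/n\le\delta/24$ because $3<z_j+z_j'+1\le3+2/n$.

**The root decision.** Every feasible occupancy has the form $q=\zeta q_L+(1-\zeta)q_R$. Here $q_L$ and $q_R$ range independently over feasible occupancies with the indicated root action. Their supports are disjoint, so
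$$J(q)=\zeta J(q_L)+(1-\zeta)J(q_R)+\zeta\log\zeta+(1-\zeta)\log(1-\zeta).$$
Minimizing and using (4), the target's root probability $\zeta_x$ satisfies
$$\log\frac{\zeta_x}{1-\zeta_x}=\gamma^2|\chi|(v_x-\tau)\log K+O(1).$$

By Lemma A.1, $v_x\le\tau-\delta/24$ for every schedule in a NO instance. The same holds for the flat schedule in any instance. In a YES instance, an optimal schedule has $v_x\ge\tau+\delta/24$. Take $K$ to be a sufficiently large fixed power of $\lceil1/\varepsilon\rceil$. Then $\zeta_x\le\varepsilon/8$ in the first two cases and $\zeta_x\ge1-\varepsilon/8$ in the third.

The minimizing $q_R$ does not depend on $x$, and the target is at distance $2\zeta_x$ from it. This proves the NO claim. Two targets are at distance at least $2|\zeta_x-\zeta_{x'}|$, which proves the YES claim. □

### A.4 Positive dynamics and finite counts

Measure the distance between kernels by the largest $L_1$ distance between corresponding rows. If this distance is $t$, subtracting the flow equations shows that the two occupancies $q,\tilde q$ of a fixed policy satisfy
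$$\|q-\tilde q\|_1\le\gamma t/(1-\gamma).\tag{5}$$

**Lemma A.4.** *There is $M=\operatorname{poly}(nK)$, $M\ge1$, with the following property. Let $\tilde X$ be a source pair with $\|\tilde\rho^\pm-\rho^\pm\|_1\le\xi\le1/M$.*

*(a) Every $\tilde P\in\mathcal K_{\tilde X}$ is within $M\xi$ of some $P\in\mathcal K_X$.*

*(b) For any $\tilde P\in\mathcal K_{\tilde X}$ and $P\in\mathcal K_X$ within $M\xi$, the targets of $(\tilde X,\tilde P)$ and $(X,P)$ are within $\operatorname{poly}(nK)\,\xi^{1/4}$.*

*Proof.* Abbreviate $\operatorname{poly}(nK)$ to $\operatorname{poly}$. Take $M$ large enough that $1/2\le\tilde\rho^\pm/\rho^\pm\le2$.

(a) Compatibility with $\tilde X$ gives $\|\tilde P^\top\rho^\pm-\nu^\pm\|_1\le2\xi/\gamma$. By (3), $\Phi(\tilde P)\le\operatorname{poly}\cdot\,\xi$. Source masses and color gaps are at least $1/\operatorname{poly}$, so each row sends mass at most $\operatorname{poly}\cdot\,\xi$ to other colors. Move that mass to a state of the row's own color. The resulting kernel $P'$ preserves colors and satisfies $\|P'^\top\rho^--\nu^-\|_1\le\operatorname{poly}\cdot\,\xi$.

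Each color class now receives the correct total inflow, since the flat kernel also preserves colors. In the matrix $\rho^-(e)P'(s\mid e)$, move mass within rows from overfull columns to underfull columns of the same color, until all column sums are correct. The total moved is at most $\operatorname{poly}\cdot\,\xi$. Dividing the rows by $\rho^-(e)$ gives the required compatible kernel.

(b) Let $\tilde J$ be the objective $J$ formed from $\tilde X$. The vector $\log\rho^b+\eta f$ is bounded by $\operatorname{poly}$ and changes by at most $\operatorname{poly}\cdot\,\xi$. On $[0,1]$ we have $|x\log x-y\log y|\le\sqrt{|x-y|}$, by Cauchy–Schwarz and $\int_0^1(1+\log t)^2dt=1$. With (5), the two occupancies of any policy therefore satisfy
$$|J(q)-\tilde J(\tilde q)|\le\omega:=\operatorname{poly}\cdot\sqrt\xi.$$
For the policy minimizing $\tilde J$, this gives $J(q)\le J(p_P)+2\omega$. By (1) and Pinsker's inequality, $\|q-p_P\|_1\le2\sqrt\omega$. One more use of (5) proves the claim. □

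**Proof of Theorem 1.** Choose $K$ by Lemma A.3. Choose a rational $\xi_0=1/\operatorname{poly}(n/\varepsilon)$, at most $1/M$, for which the bound in Lemma A.4(b) is at most $\varepsilon/4$. Put $t=(1-\gamma)\xi_0/4$ and
$$P_t^x=(1-t)P^x+t\,\mathbf 1(d^-)^\top.\tag{6}$$
These kernels are strictly positive. The reduction outputs the occupancies $\tilde X$ of $\pi^\pm$ under $P_t^{\rm flat}$. By (5), they are within $\xi_0/2$ of $X$.

We claim that every $P_t^x$ is compatible with $\tilde X$. A test item receives flow from the root and from the second term of (6). Both contributions are proportional to $m_j(z_j+z_j'+1)$, so $(*)$ also holds for $\tilde X$. Equation (2) then gives $(P^x-P^{\rm flat})^\top\tilde\rho^\pm=0$, proving the claim.

In a NO instance, Lemma A.4 places every target of $\tilde X$ within $\varepsilon/4$ of a target of $X$. Hence $\mathsf D\le\varepsilon$. In a YES instance, apply Lemma A.4(b) to $P_t^x$ and $P^x$ for the two schedules of Lemma A.3. Their targets under $\tilde X$ are at distance at least $2-\varepsilon$.

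The bounds on masses and likelihood ratios follow from those for $X$ and from $1/2\le\tilde\rho^\pm/\rho^\pm\le2$. Also $\operatorname{rank}\tilde X-1=1<S=E-S$. Finally, $\tilde X$ is obtained by solving rational linear systems in time $\operatorname{poly}(n,\log(1/\varepsilon))$. This is polynomial for fixed $\varepsilon$ and for $\varepsilon=2^{-S}$. □

**Proof of Corollary 2.** Let $\mathcal F$ consist of the outputs on NO instances.

With $N$ draws per source, each empirical distribution has expected $L_1$ error at most $\sqrt{E/N}$. By Markov's inequality, both errors are at most $\xi=20\sqrt{E/N}$ with probability at least $0.9$. Collect all compatible targets of all positive source pairs within $\xi$ of the empirical pair. Report a ball centered at one of them, with radius equal to the diameter of the collection. Report radius $2$ about any distribution if the collection is empty. This procedure is honest.

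Choose $N=\operatorname{poly}(S)$ so that $\xi\le\xi_0/4$. For an instance of $\mathcal F$, on the same event, every collected source pair is within $\xi_0$ of the unperturbed $X$. Lemmas A.3 and A.4 bound the reported radius by $\varepsilon$. This proves part 1.

On a YES instance, an honest ball contains both separated targets with probability at least $0.8$, because the two kernels generate identically distributed counts. Its radius then exceeds $1-\varepsilon$. A procedure contradicting part 2 would thus report radius at most $1-\varepsilon$ with probability at least $1/2$ on NO instances and at most $0.2$ on YES instances. Counts from the rational sources can be simulated in polynomial time with negligible error. Repetition would decide the gap problem in randomized polynomial time. □

## B Proofs of the Ambiguity Bounds

**Proof strategy.** Fix $p=p_{P_0}$. If $p$ is far from the source span, one perturbation makes it far from feasible. If $p$ is far from $w$, another keeps it feasible but makes it far from optimal. For the upper bound, we repair the flow errors of $w$ at small KL cost.

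### B.1 The lower bound in Theorem 3

Assume that the left side is positive, and note that $\kappa\le1\le\Lambda$. Write $A_0=A_{P_0}$. Call $u\in\mathbb R^E$ and $h\in\mathbb R^S$ *admissible* if, respectively,
$$\|u\|_\infty\le1,\ \ X^\top u=0\qquad\text{and}\qquad|h|\le\kappa d,\ \ \mathbf 1^\top h=0.$$
Then $P=P_0+uh^\top$ is compatible, and $A_P=A_0-\gamma hu^\top$.

**Distance from $p$ to the span.** Let $\Delta_p$ be the $L_1$ distance from $p$ to $\operatorname{range}X$. By duality, some admissible $u$ has $u^\top p=\Delta_p$. Take $h$ to be a vertex of its admissible polytope. At most one of its coordinates is not at a bound, so $\|h\|_1\ge\kappa(1-\|d\|_\infty)$. Since $A_P(p-p_P)=-\gamma\Delta_ph$ and $\|A_P\|_{1\to1}\le2$,
$$\Delta_p\le\frac{2\mathsf D}{\gamma\kappa(1-\|d\|_\infty)}.\tag{7}$$

**Size of the multiplier.** By (1), $\psi:=\log(p/w)=A_0^\top V$ for some $V$. Let $m$ minimize $d^\top|V-m\mathbf 1|$, and call the minimum $\omega$. Both $\rho$ and $p$ are feasible under $P_0$, so
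$$\bar\psi:=\rho^\top\psi=b^\top V=\mathrm{KL}(p\|w)\ge0.$$
Using $1-\exp\psi\le-\psi$ and $\gamma P_0^\top\rho\le d$, we obtain
$$\begin{aligned}\|w-p\|_1&\le2w^\top(-\psi)_+\le2\Lambda\rho^\top(\bar\psi-\psi)_+=\Lambda\rho^\top|\psi-\bar\psi|\\&\le2\Lambda\rho^\top|\psi-(1-\gamma)m|=2\Lambda\rho^\top|A_0^\top(V-m\mathbf 1)|\le4\Lambda\omega.\end{aligned}$$
Duality gives $\max_hh^\top V=\kappa\omega$ over admissible $h$. By scaling, we can therefore choose an admissible $h$ with
$$\gamma h^\top V=-\beta,\qquad\beta:=\frac{\gamma\kappa\|w-p\|_1}{4\Lambda}\le\frac12.$$
If $\beta=0$, then (7) already proves the bound, so assume $\beta>0$.

**An unobserved policy direction.** Let $\pi$ be the policy of $p$. Take $u$ to be a vertex of the polytope of admissible vectors satisfying $\sum_a\pi(a\mid s)u(s,a)=0$ at every state.

Suppose the coordinates with $|u(e)|<1$ meet $j$ states. Only $j+k$ equations involve these coordinates, so at a vertex there are at most $j+k$ of them. They are thus covered by one pair per state and $k$ further pairs. Consequently,
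$$\sum_ep(e)u(e)^2\ge\theta(p).\tag{8}$$

Set $P=P_0+uh^\top$. Since $u^\top p=0$, we still have $p\in\mathcal C_P$. Every $q\in\mathcal C_P$ has $A_0q=b+\gamma h\,u^\top q$, and hence
$$\mathrm{KL}(q\|w)=\mathrm{KL}(q\|p)+b^\top V-\beta\,u^\top q.\tag{9}$$

**The target moves.** Put $t=\beta(1-\gamma)/2\le1/4$, and let $q$ be the occupancy under $P$ of the policy $\pi(1+tu)$. Define
$$g(s)=\sum_a\pi(a\mid s)u(s,a)^2\in[0,1],\qquad G=g^\top Bq.$$
Then $u^\top q=tG$. The KL divergence between the two policies at $s$ is at most their chi-square divergence, $t^2g(s)$.

The flow equations, convexity and data processing give $\mathrm{KL}(Bq\|Bp)\le\gamma\mathrm{KL}(q\|p)$. The chain rule then yields
$$\mathrm{KL}(q\|p)\le\frac{t^2G}{1-\gamma}=\frac{\beta tG}2\le\frac G{16}.\tag{10}$$
Comparing $p_P$ with $q$ in (9) gives $-\beta u^\top p_P\le-\beta tG/2$. Therefore
$$\mathsf D\ge u^\top(p_P-p)\ge tG/2.$$

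It remains to bound $G$ below. We have $\|\sqrt{Bq}-\sqrt{Bp}\|_2^2\le\mathrm{KL}(q\|p)$. By (8), (10) and the triangle inequality,
$$\sqrt{\theta(p)}\le\sqrt{g^\top Bp}\le\sqrt G+\sqrt{G/16}.$$
Thus $G\ge\theta(p)/2$, and
$$\|w-p\|_1\le\frac{32\Lambda\,\mathsf D}{\gamma(1-\gamma)\kappa\,\theta(p)}.$$
Since $\Delta\le\|w-p\|_1+\Delta_p$, adding (7) proves the lower bound.

**Spare mass of the target.** Let $U$ be the set remaining after a deletion that attains $\theta(p)$, and put $y=\rho(U)\ge\theta(\rho)$. By (1), data processing and $(1-y)\log(1-y)\ge-y$,
$$\log\Lambda\ge\mathrm{KL}(\rho\|w)\ge\mathrm{KL}(\rho\|p)\ge y\log\frac y{\theta(p)}-y.$$
Hence $\theta(p)\ge y\Lambda^{-1/y}/3$, and the right side increases with $y$. □

### B.2 The upper bound in Theorem 3

Fix $P\in\mathcal K_X$. Every $v\in\operatorname{range}X$ satisfies $A_Pv=(\mathbf 1^\top v)b$. Taking $v$ nearest to $w$ gives
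$$\|A_Pw-b\|_1\le(1+\gamma)\Delta+(1-\gamma)\Delta=2\Delta.$$
The residual sums to zero, so its positive part has mass at most $\Delta$.

Let $\pi_w,\pi_\rho$ be the policies of $w,\rho$, with state transition matrices $Q_w,Q_\rho$ under $P$. The $L_1$ contraction $y\mapsto\min\{Bw,\ b+\gamma Q_w^\top y\}$ has a nonnegative fixed point $y$. Put $q'=y\pi_w\le w$. From
$$Bw-y=\big(A_Pw-b+\gamma Q_w^\top(Bw-y)\big)_+$$
we get $\|w-q'\|_1\le\Delta/(1-\gamma)$.

The unused flow $j=b-A_Pq'$ is nonnegative and has mass $(1-\gamma)\|w-q'\|_1\le\Delta$. It also satisfies $j\le b+\gamma P^\top w\le\Lambda d$. Route it with $\pi_\rho$ by setting
$$j_i=(\gamma Q_\rho^\top)^ij,\qquad q''=\Big(\sum_{i\ge0}j_i\Big)\pi_\rho.$$
Then $A_Pq''=j$, so $q'+q''\in\mathcal C_P$.

Since $\gamma Q_\rho^\top d\le d$, we have $j_i\le\Lambda d$, and so $\sum_sj_i(s)^2/d(s)\le\Lambda\gamma^i\Delta$. Minkowski's inequality gives
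$$\sum_e\frac{q''(e)^2}{\rho(e)}\le\frac{\Lambda\Delta}{(1-\sqrt\gamma)^2}\le\frac{4\Lambda\Delta}{(1-\gamma)^2}.$$
Bound KL by chi-square, and use that $w-q'$ and $q''$ are nonnegative:
$$\mathrm{KL}(p_P\|w)\le\mathrm{KL}(q'+q''\|w)\le\sum_e\frac{(w-q')(e)^2+q''(e)^2}{w(e)}\le\frac{5\Lambda^2\Delta}{(1-\gamma)^2}.$$
By Pinsker's inequality, every target is within $\sqrt{10}\,\Lambda\sqrt\Delta/(1-\gamma)$ of $w$. Since $2\sqrt{10}<7$, the bound follows. □

### B.3 Sharpness

**Dependence on $\Delta$.** Fix an instance of Theorem 3 whose lower-bound coefficient is positive. Replace the tilt by $w=\rho+ty$, where $\mathbf 1^\top y=0$ and $y\notin\operatorname{range}X$. As $t\to0$, the coefficient stays bounded below, $\Delta=\Theta(t)$, and $\mathrm{KL}(\rho\|w)=O(t^2)$. Equation (1) and Pinsker's inequality give $\mathsf D=O(\Delta)$.

**Dependence on $\kappa$.** Take a three-state MDP consisting of an initial fork with $\phi=2$ and its two sinks. Use the conditional score with $\lambda=0$ and $\eta=1$. By (3), there is only one compatible kernel. We have $\Delta>0$ because $d^+\ne d^-$ [TI, Corollary 5.3]. Spare masses of positive vectors are positive because $E-S-k=1$.

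Perturb the kernel as in (6), recompute the sources, and let $\rho$ be the new comparison source. Theorem 3 applies with $\kappa=\Theta(t)$, and its other parameters converge to positive finite limits. The proof of Lemma A.4(a) places all compatible kernels within $O(t)$ of the original.

The target is smooth in $(P,w)$ near the original instance. Indeed, its multiplier solves $A_P\big(w\exp(A_P^\top V)\big)=b$, whose Jacobian in $V$ is the positive definite matrix $A_P\operatorname{diag}(p_P)A_P^\top$. Hence $\mathsf D=O(\kappa)$.

**Likelihood ratios in Theorem 1.** Suppose $1/R\le\rho^+/\rho^-\le R$. Both scores satisfy $|f|\le2\log R$, so $\rho^b\le\Lambda w$ with $\Lambda=R^{4\eta}$. By (1), every target $p$ has $\mathrm{KL}(\rho^b\|p)\le\log\Lambda$. Since $(\log x)_+\le x/2$, it follows that
$$\mathbb E_{\rho^b}\big(\log(\rho^b/p)\big)_+\le\log\Lambda+\tfrac12.$$
For two targets $p,p'$, Jensen's inequality now gives
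$$\sum_e\min\{p(e),p'(e)\}\ge\exp\mathbb E_{\rho^b}\log\frac{\min\{p,p'\}}{\rho^b}\ge\frac1{3\Lambda^2}.$$
Thus $\mathsf D\le2-\frac23R^{-8\eta}$, and ambiguity $2-\varepsilon$ requires $R\ge\big(2/(3\varepsilon)\big)^{1/(8\eta)}$. □
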